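# An Asymptotically Sharp Limit on Sequence-based Averaging for Continuous-time Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how far average dwell time thresholds can be lowered by averaging separately over different switching sequences. We consider continuous-time switched linear systems of dimension $n$ with finitely many Hurwitz subsystems. All transitions are allowed, and stability is required for every chatter bound.

Suppose that given thresholds keep all solutions bounded when the activations are sorted into finitely many classes, each averaged separately. The sorting may use all predecessors, all successors and the state at the switching instant. We prove that this extra sorting becomes unnecessary once each threshold is raised by $\kappa_n/\alpha_p$. Here $\alpha_p$ is the stability margin of the active subsystem, and $\kappa_n=2n+O(\sqrt{n\ln n})$ is explicit. If the subsystems have no nontrivial common invariant subspace, the classical quadratic matrix inequalities certify the raised thresholds.

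The coefficient $2$ is optimal. For each $\varepsilon\in(0,1)$ and all large $n$, we construct a system with unit margins for which finitely many successors bring the common threshold down to $\varepsilon n$, while no number of predecessors brings it below $(2-\varepsilon)n$. The opposite situation also occurs.

## I. INTRODUCTION

Switching among stable linear systems can cause instability, and slow switching prevents it. Slowness was first expressed by a dwell time [1] and then by an average dwell time (ADT) [2]. The mode-dependent average dwell time (MDADT) of [3] keeps one average for each subsystem.

Zheng, Zhang, Zhang and Su [4] split these averages further. Their sequence-based average subsequence dwell time (SBASDT) separates the activations of a mode according to the predecessor. Their sequence-based average preceding dwell time (SBAPDT) separates them according to the successor. Related transition-dependent conditions appear in [5], and longer mode sequences are used to sharpen estimates in [6].

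It is suggested in [4] that refining the switching scenario can keep reducing conservativeness. Such a refinement has two effects. First, cheap transitions can be given small thresholds. Second, time saved in one class of activations can no longer be spent in another, so even the largest thresholds might fall. The example in [4] shows only the first effect, since the largest threshold of each mode equals its MDADT value. This leaves two questions. How large can the second effect be, when the sequences are arbitrarily long and the analysis is exact? And can enough predecessors replace the successors?

To our knowledge, existing results answer neither question. The converse theorem of Della Rossa and Tanwani [7] starts from a strengthened stability property with an explicit dependence on the number of switches, and for linear systems it produces general norms. Lyapunov functions with memory or preview are well understood in discrete time [8], [9]. There, however, the sequence refines the certificate while the class of signals stays fixed. The closest idea is the cut tail point of Protasov and Kamalov [10], which measures how long a single stable subsystem can postpone its decay. It is used in [10] for hard bounds on switching intervals.

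For $n$-dimensional continuous-time linear systems with Hurwitz subsystems, this note makes three contributions.

1. No sorting of the activations into finitely many classes, made before each duration is known, saves more than $\kappa_n=(2+o(1))n$ time constants of the active mode on given thresholds. The bound is independent of the number of modes, the sequence length and the overshoots (Theorem 1).
2. For irreducible systems, the quadratic conditions of [3] are necessary up to the same term. Those of [4] are necessary up to a factor $1+\varepsilon$ and $O_\varepsilon(n)$ time constants (Corollaries 1 and 2).
3. The coefficient $2$ is optimal as $n\to\infty$. Almost the whole gain can be available from successors and unavailable from predecessors, or conversely (Theorem 2 and Corollary 3).

Section II gives definitions and lemmas. Section III proves the upper bound, and Section IV constructs the extremal example.

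*Notation:* $|\cdot|$ is the Euclidean or $L^2$ norm, $\|\cdot\|$ is the induced norm, and $r_+=\max\{r,0\}$. The mode set is $\mathcal S=\{1,\dots,s\}$ with $s\ge2$, and $p|q$ denotes a switch from $q$ to $p$. The *margin* of a Hurwitz matrix is minus the largest real part of its eigenvalues. A family of matrices is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^n$.

## II. PRELIMINARIES

Consider the system
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n, \tag{1}$$
where each $A_p$, $p\in\mathcal S$, is Hurwitz with margin $\alpha_p$.

A switching signal consists of an *order* $(p_k)_{k\in\mathbb Z}$ with $p_{k+1}\ne p_k$, and *durations* $t_k>0$, $k\ge1$, with $\sum t_k=\infty$. The $k$th activation runs mode $p_k$ for time $t_k$. The entries with $k\le0$ record the history before time $0$.

Fix a *depth* $(a,b)$, where $a,b\ge0$ are integers. The *sequence* of the $k$th activation is $w_k=(p_{k-a},\dots,p_{k+b})$. For a sequence $w$, the symbols $A_w$ and $\alpha_w$ refer to its active mode. We write $v\to w$ if $w$ can immediately follow $v$. For a *path* $u=(u_1\to\dots\to u_m)$ and $\mathbf t\in[0,\infty)^m$, put
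$$\Phi(u,\mathbf t)=e^{t_mA_{u_m}}\cdots e^{t_1A_{u_1}}.$$

**Definition 1.** A *table* $\tau$ of depth $(a,b)$ assigns a threshold $\tau_w>0$ to every sequence. A signal has *sequence-based average dwell time* $\tau$ with chatter bound $N_0$ if
$$\sum_{i\le k\le j,\ w_k=w}(\tau_w-t_k)\le N_0\qquad\text{for all } w \text{ and } 1\le i\le j. \tag{2}$$
The table is *stabilizing* if for every $N_0$ there are $M,\gamma>0$ such that all these signals give $|x(t)|\le Me^{-\gamma(t-t')}|x(t')|$ for $t\ge t'\ge0$.

*Remark 1.* Up to a change of chatter bound, depths $(0,0)$, $(1,0)$ and $(0,1)$ give MDADT, SBASDT and SBAPDT, respectively. A stabilizing table remains stabilizing when its entries are increased.

The next definition allows much more general refinements.

**Definition 2.** A *sorting rule* gives each activation a label $\ell_k$ from a finite set. The label may be any function of $k$, the entire order, $x(0)$ and $t_1,\dots,t_{k-1}$. The rule is *causal* if $\ell_k$ does not depend on $p_{k+1},p_{k+2},\dots$. A solution *obeys* a table $\tau$ under the rule if
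$$\sup_{\ell,\ 1\le i\le j}\ \sum_{i\le k\le j,\ \ell_k=\ell}(\tau_{w_k}-t_k)<\infty .$$
The table is *safe* under the rule if every solution that obeys it is bounded.

In particular, a label may contain a sequence of any length and may depend on the state at the switching instant. Safety requires neither decay nor uniformity.

The first lemma is the usual ADT estimate [2]–[4].

**Lemma 1.** Let $\beta_w>0$ and $0\le\theta_w<\tau_w$. Suppose that, for some $C$, all paths $u$ and all $\mathbf t\ge0$,
$$\|\Phi(u,\mathbf t)\|\le C\exp\sum_k\beta_{u_k}(\theta_{u_k}-t_k). \tag{3}$$
Then $\tau$ is stabilizing.

*Proof.* Put $\rho=\max_w\theta_w/\tau_w<1$. Then
$$\beta_w(\theta_w-t)\le\rho\beta_w(\tau_w-t)-(1-\rho)\beta_wt.$$
Sum over the activations in a time interval, at most two of which are incomplete. By (2), the first terms have a sum bounded above in terms of $N_0$. The second terms give exponential decay. ∎

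Let $\chi$ be a real Hurwitz polynomial of degree $n$. Let $E\subset L^2(0,\infty)$ be the space of real solutions of $\chi(d/dt)f=0$, and let $D=d/dt$ on $E$. The minimal polynomial of $D$ is $\chi$. The operator $e^{tD}$ is the restriction of the left shift $S_tf=f(\cdot+t)$, so it is a contraction. We use Sarason's form of the Nevanlinna–Pick theorem, transferred to the half-plane.

**Lemma 2 ([11]).** For every polynomial $\pi$ there is a rational function $\psi$ of degree at most $n-1$ that agrees with $\pi$ at the zeros of $\chi$, counting multiplicities, and satisfies $\sup_{\operatorname{Re}z\le0}|\psi(z)|\le\|\pi(D)\|$.

The next lemma controls the transient of one subsystem. Its method follows [12], [13], where discrete-time estimates of the same kind as (i) are proved. The Hankel operator step is due to [14].

**Lemma 3.** Let $A\in\mathbb R^{n\times n}$ be Hurwitz with margin $\delta$. Let $V$ be a norm, and put $\bar V(x)=\sup_{t\ge0}V(e^{tA}x)$.

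(i) For $0<\eta<\delta$ and $t\ge0$,
$$e^{\eta t}V(e^{tA}x)\le(2n-1)\Big(\frac{\delta+\eta}{\delta-\eta}\Big)^n\bar V(x). \tag{4}$$

(ii) If $\bar V=V$, there is a quadratic norm $Q$ with $V\le Q\le2n^{5/2}V$ and $Q(e^{tA}x)\le Q(x)$ for all $t\ge0$.

*Proof.* Let $\chi$ be the characteristic polynomial of $A$. For a real polynomial $\pi$, take $\psi$ from Lemma 2 and write
$$\psi(z)=\psi(\infty)+\int_0^\infty k(t)e^{tz}\,dt.$$
The Hankel operator with kernel $k(t+t')$ has rank at most $n-1$ and norm at most $\sup|\psi|$. Its singular value decomposition reads $k(t+t')=\sum_i\sigma_iu_i(t)v_i(t')$, with continuous $u_i,v_i$ of unit norm. Setting $t'=t$ and using the Cauchy–Schwarz inequality gives
$$\int_0^\infty|k(t)|\,dt\le2\sum_i\sigma_i\le2(n-1)\|\pi(D)\|.$$
Since $\chi(A)=0$, we have $\pi(A)=\psi(\infty)I+\int_0^\infty k(t)e^{tA}dt$. Taking real parts yields
$$V(\pi(A)x)\le(2n-1)\|\pi(D)\|\,\bar V(x). \tag{5}$$

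(i) The Laplace transform of $f\in E$ is $r(z)/\chi(z)$ with $\deg r<n$. The function $r(z)/\chi(-z)$ has the same modulus on the imaginary axis and belongs to $H^2$ of the left half-plane. Hence its $L^2$ norm on $\operatorname{Re}z=-\eta$ is at most its norm on the axis.

On that line, pairing each zero $\zeta$ of $\chi$ with $-\bar\zeta$ shows that
$$|\chi(-z)/\chi(z)|\le K:=\Big(\frac{\delta+\eta}{\delta-\eta}\Big)^n.$$
Plancherel's theorem gives $|e^{\eta\,\cdot}f|\le K|f|$, and therefore $\|e^{tD}\|\le Ke^{-\eta t}$. Now apply (5) to a polynomial interpolating $e^{tz}$ at the zeros of $\chi$, with multiplicities.

(ii) By John's theorem there is a quadratic norm with $|x|_0\le V(x)\le\sqrt n\,|x|_0$. Give the $n$-dimensional algebra of real polynomials in $D$ the Hilbert–Schmidt norm. Define a linear map $\mathcal L_x$ from this algebra to $(\mathbb R^n,|\cdot|_0)$ by $\mathcal L_x(\pi(D))=\pi(A)x$. Put $Q(x)=n\|\mathcal L_x\|_{\rm HS}$.

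Since $\mathcal L_x(I)=x$ and $\|I\|_{\rm HS}=\sqrt n$, we have $V\le Q$. Applying (5) to an orthonormal basis gives $Q\le2n^{5/2}V$. Finally, $\mathcal L_{e^{tA}x}$ is the composition of $\mathcal L_x$ with multiplication by $e^{tD}$. This multiplication is a contraction of the algebra, so $Q(e^{tA}x)\le Q(x)$. ∎

## III. MAIN RESULTS

We first state the upper bound, then prove it, and finally apply it to the methods of [3] and [4].

### A. The Limit of Sequence-based Averaging

Define
$$L_n=\ln(4n^{7/2}),\qquad \kappa_n=\big(\sqrt{2n}+\sqrt{L_n}\big)^2. \tag{6}$$

**Theorem 1.** Consider system (1). Suppose that a table $\tau$ of depth $(a,b)$ is safe under some sorting rule. Then the table $\tau_w+\kappa_n/\alpha_w$ of the same depth is stabilizing.

If, in addition, $\{A_p\}$ is irreducible, there are matrices $P_w>0$ such that
$$A_w^TP_w+P_wA_w\le-\lambda_wP_w,\qquad P_w\le\mu_wP_v\quad\text{whenever }v\to w, \tag{7}$$
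where
$$\omega_w=\alpha_w\tau_w+\sqrt{2nL_n},\qquad \lambda_w=\frac{2\alpha_w\omega_w}{\omega_w+2n},\qquad \ln\mu_w=2(\omega_w+L_n). \tag{8}$$
These constants satisfy $\ln\mu_w/\lambda_w<\tau_w+\kappa_n/\alpha_w$.

*Remark 2.* For an irreducible system, (7)–(8) is a single linear matrix inequality problem with no parameters to tune, and both outcomes are informative. If it is feasible, the raised table is stabilizing by Lemma 1. If it is infeasible, every sorting rule admits an unbounded solution that obeys $\tau$.

### B. Proof of the Upper Bound

The main step turns safety into an estimate that holds for all durations and no longer involves the sorting rule.

**Lemma 4.** Let $\{A_p\}$ be irreducible, and let $\tau$ be safe under some sorting rule. Let $0<\beta_w<\alpha_w$ and
$$g_w\ge\ln(2n)+\max_{0\le\lambda\le\alpha_w}\Big[\lambda\tau_w+n\ln\Big(1+\frac{2(\beta_w-\lambda)_+}{\alpha_w-\beta_w}\Big)\Big]. \tag{9}$$
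Then there is $C$ such that, for all paths $u$ and all $\mathbf t\ge0$,
$$\|\Phi(u,\mathbf t)\|\le C\exp\sum_k(g_{u_k}-\beta_{u_k}t_k). \tag{10}$$

*Proof.* Let $F_p$ be the real spectral subspace of $A_p$ for the eigenvalues with real part less than $-\alpha_p$. It is a proper subspace. Put $\mathcal O=\mathbb R^n\setminus\bigcup_pF_p$. If $x\in\mathcal O$, analyticity shows that $e^{tA_w}x\in\mathcal O$ for all $t$ outside a discrete set.

*Step 1: one activation.* Fix $w$, a norm $V$ and $x\in\mathcal O$. Put
$$S=\sup_{t\ge0}e^{\beta_wt}V(e^{tA_w}x)\in(0,\infty).$$
We claim that there is a finite list of durations $t>0$, with repetitions allowed, such that each $e^{tA_w}x$ lies in $\mathcal O$ and
$$\operatorname{mean}(t)\ge\tau_w,\qquad \operatorname{mean}\big(\ln V(e^{tA_w}x)\big)\ge\ln S-g_w. \tag{11}$$

Suppose not, and consider the points
$$\big(t-\tau_w,\ \ln V(e^{tA_w}x)-\ln S+g_w\big),\qquad t>0,\quad e^{tA_w}x\in\mathcal O.$$
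Their convex hull misses the open positive quadrant, since a convex combination in that quadrant could be given rational weights. Hence some nonzero linear form with nonnegative coefficients is nonpositive on these points. Its second coefficient is positive because $t$ is unbounded. By continuity, there is therefore $\lambda\ge0$ with
$$e^{\lambda t}V(e^{tA_w}x)\le Se^{\lambda\tau_w-g_w}\qquad(t\ge0).$$
Since $x\in\mathcal O$, this forces $\lambda\le\alpha_w$.

If $\lambda<\beta_w$, apply (4) to $A_w+\lambda I$ with $\eta=\beta_w-\lambda$. Otherwise use $e^{\beta_wt}\le e^{\lambda t}$. In both cases (9) gives
$$S\le(2n-1)\Big(1+\frac{2(\beta_w-\lambda)_+}{\alpha_w-\beta_w}\Big)^nSe^{\lambda\tau_w-g_w}<S.$$
This contradiction proves the claim.

*Step 2: connecting paths.* This is a standard use of irreducibility; compare [15]. For each pair $w,w'$, fix a path $v$ that can be placed between $w$ and $w'$, and whose active modes contain $n$ successive copies of $(1,\dots,s)$ as a subsequence.

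For $x,y\ne0$, the analytic function $y^T\Phi(v,\mathbf t)x$ is not identically zero. Indeed, its derivatives at $\mathbf t=0$ include all numbers $y^TA_{q_j}\cdots A_{q_1}x$ with $0\le j<n$. The vectors $A_{q_j}\cdots A_{q_1}x$ span $\mathbb R^n$ by irreducibility.

Restrict the durations to $[\bar\tau,\bar\tau+1]$, where $\bar\tau=\max_w\tau_w$. By compactness there is $c>0$, common to all pairs $w,w'$, such that $\max_{\mathbf t}|y^T\Phi(v,\mathbf t)x|>c|x||y|$ for $x,y\ne0$. Moreover, $\Phi(v,\mathbf t)x\in\mathcal O$ for a dense set of $\mathbf t$.

For a norm $V$, write $\|V\|=\max_{|z|=1}V(z)$. The dual unit ball of $V$ contains a vector $y$ with $|y|=\|V\|$. Thus, for every unit vector $x$, some $\mathbf t$ in the box satisfies
$$\Phi(v,\mathbf t)x\in\mathcal O,\qquad V(\Phi(v,\mathbf t)x)>c\|V\|. \tag{12}$$

*Step 3: finitely many strategies.* Fix a path $u$ of length $m$. Define norms by $V_{m+1}=|\cdot|$ and
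$$V_k(x)=\sup_{t\ge0}e^{\beta_{u_k}t}V_{k+1}(e^{tA_{u_k}}x).$$
Then $\|V_1\|=\sup_{\mathbf t}e^{\sum\beta_{u_k}t_k}\|\Phi(u,\mathbf t)\|$. Suppose that (10) fails for $u$ with $C=1/c$, so that $c\|V_1\|>\exp\sum_k g_{u_k}$.

Let a *round* consist of the connecting path from $u_m$ to $u_1$, followed by $u$. Starting a round at a unit vector $x$, choose the connecting durations by (12) with $V=V_1$. At activation $u_k$, branch over a list satisfying (11) for the current state and $V=V_{k+1}$.

This produces a finite tree whose internal nodes are activations; connecting activations have lists of length one. Weight each leaf by the product of the reciprocal list lengths along its branch. By (11) and (12), the weighted mean of $\ln|\text{final state}|$ exceeds $\ln(c\|V_1\|)-\sum_k g_{u_k}>0$.

Assign to each leaf a number strictly below its value of $\ln|\text{final state}|$, keeping the weighted mean positive. With the same durations, these numbers remain lower bounds for all nearby initial unit vectors. By compactness, finitely many trees serve the whole unit sphere.

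*Step 4: an unbounded solution.* Take the periodic order that repeats the round, and any $x(0)\ne0$. At the start of each round, select a tree that serves the direction of the state. On reaching a node, its label is already determined, because the order, $x(0)$ and the earlier durations are fixed. For each pair (node, label), use the entries of the node's list in cyclic succession.

There are finitely many such pairs, and each full cycle through a list has $\sum(\tau_w-t)\le0$. Hence the solution obeys $\tau$. In particular, $\sum t_k=\infty$.

The entries of each list are used equally often, up to a bounded error. By induction on depth, the number of visits to a leaf equals its weight times the number of uses of its tree, up to a bounded error. Consequently, after $J$ rounds, $\ln|x|\ge\epsilon_0J-O(1)$ for some $\epsilon_0>0$. This contradicts safety. ∎

The next lemma combines the usual extremal norm construction, as in [7], with Lemma 3(ii).

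**Lemma 5.** Let $0<\beta_w<\alpha_w$, and let $M_{w|v}>0$ for $v\to w$. Suppose that, for all paths $u$ and all $\mathbf t\ge0$,
$$\|\Phi(u,\mathbf t)\|\le Ce^{-\sum_k\beta_{u_k}t_k}\prod_{k\ge2}M_{u_k|u_{k-1}}.$$
Then there are $P_w>0$ with $A_w^TP_w+P_wA_w\le-2\beta_wP_w$ and $P_w\le(2n^{5/2}M_{w|v})^2P_v$ whenever $v\to w$.

*Proof.* Define
$$V_w(x)=\sup_{u_1=w,\ \mathbf t\ge0}\ \frac{e^{\sum_k\beta_{u_k}t_k}\,|\Phi(u,\mathbf t)x|}{\prod_{k\ge2}M_{u_k|u_{k-1}}}.$$
This is a norm between $|x|$ and $C|x|$. Lengthening the first activation shows that it is nonincreasing under $e^{t(A_w+\beta_wI)}$. Prefixing an activation of $v$ with duration zero gives $V_w\le M_{w|v}V_v$. Apply Lemma 3(ii) to $A_w+\beta_wI$ and $V_w$, and write $Q_w(x)^2=x^TP_wx$. ∎

*Proof of Theorem 1.* From (8) and $\omega_w>\sqrt{2nL_n}$,
$$\alpha_w\frac{\ln\mu_w}{\lambda_w}=\omega_w+2n+L_n+\frac{2nL_n}{\omega_w}<\alpha_w\tau_w+\kappa_n .$$

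Assume first that the family is irreducible. Take $\beta_w=\lambda_w/2$, and omit the index $w$ from $\alpha,\beta,\tau,\omega$. For $\beta\le\lambda\le\alpha$, the bracket in (9) is at most $\alpha\tau\le\omega$. For $0\le\lambda<\beta$, it is at most
$$\lambda\tau+\frac{2n(\beta-\lambda)}{\alpha-\beta}=\lambda\tau+\omega-\frac{\lambda(\omega+2n)}{\alpha}\le\omega.$$
Lemma 4 therefore applies with $g_w=\omega_w+\ln(2n)$. Lemma 5 with $M_{w|v}=e^{g_w}$ gives (7). Since $g_w/\beta_w\le\ln\mu_w/\lambda_w$, Lemma 1 shows that the raised table is stabilizing.

In general, put the matrices in a common block triangular form with irreducible diagonal families. Each of these acts on a quotient $X_i/X_{i-1}$ of invariant subspaces. Fix a linear lift of this quotient into $X_i$, and label a solution of the block by applying the given rule to its lifted initial state. Under this rule, $\tau$ is safe for the block.

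Each block has dimension at most $n$ and margins at least $\alpha_p$, and $\kappa_n$ increases with $n$. So the raised table is stabilizing for every block. The off-diagonal blocks are bounded, and the exponential estimates hold from every initial time. Variation of constants then gives a uniform exponential estimate for (1). ∎

### C. Consequences for the Mode-dependent and Sequence-based Methods

**Corollary 1.** Suppose that a table $\tau$ of any depth is stabilizing for (1). Let $\tau_p$ be its largest entry with active mode $p$. Then the MDADT thresholds $\tau_p+\kappa_n/\alpha_p$ are stabilizing. If $\{A_p\}$ is irreducible, they are certified by (7) with one matrix $P_p$ per mode, that is, by the conditions of [3].

*Proof.* The depth $(0,0)$ table $(\tau_p)$ is safe under the rule that labels each activation by its sequence of the original depth. Apply Theorem 1. ∎

The next result keeps the individual transition thresholds and uses exactly the matrix inequalities of [4, Corollary 1].

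**Corollary 2.** Let $\{A_p\}$ be irreducible and $\varepsilon>0$. Suppose that one of the following holds:

- SBASDT thresholds $\tau_{(p,p|q)}$ are stabilizing, and $\theta_{p|q}=\alpha_p\tau_{(p,p|q)}$;
- SBAPDT thresholds $\tau_{(q,p|q)}$ are stabilizing, and $\theta_{p|q}=\alpha_q\tau_{(q,p|q)}$.

Then there are $P_p>0$ with $A_p^TP_p+P_pA_p\le-\lambda_pP_p$ and $P_p\le\mu_{p|q}P_q$ for $p\ne q$, where
$$\lambda_p=\frac{2\alpha_p}{1+\varepsilon},\qquad \ln\mu_{p|q}=2\big(\theta_{p|q}+n\ln(1+2/\varepsilon)+L_n\big).$$

*Proof.* In either case the sequences are pairs $w=(q,p)$. With $\beta_w=\alpha_w/(1+\varepsilon)$, condition (9) holds for $g_w=\theta_{p|q}+n\ln(1+2/\varepsilon)+\ln(2n)$.

In (10), the rates now depend only on the active mode. There is one factor $e^{g_w}$ for each transition and one additional end factor, which can be absorbed into $C$. Apply Lemma 5 at depth $(0,0)$. ∎

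## IV. EXTREMAL EXAMPLE

This section shows that the coefficient $2$ in $\kappa_n$ cannot be lowered, and that predecessors cannot replace successors.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there are integers $s$ and $b$ with the following property. For all sufficiently large $n$, there are $s$ Hurwitz matrices of size $n$, all with margin $1$, such that:

(i) the constant table $\varepsilon n$ of depth $(0,b)$ is stabilizing;

(ii) the constant table $(2-\varepsilon)n$ is not safe under any causal sorting rule. In particular, it is not stabilizing at any depth $(a,0)$.

We use *time reversal*: a constant table is stabilizing at depth $(a,b)$ for $\{A_p\}$ if and only if it is stabilizing at depth $(b,a)$ for $\{A_p^T\}$. Indeed, transposing a transition matrix reverses a finite piece of the signal. The reversed piece can be continued with durations equal to the threshold, without increasing the chatter bound.

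We construct matrices $B_p$ for which predecessors help, and then transpose them. Fix $0<h\le\varepsilon/6$ with $1/h$ an integer. The remaining parameters are chosen in the order $N$ (large), $\eta$ (small), $d$ (large), $\xi$ (large). Constants in $O(\eta)$ depend only on $h$ and $N$.

### A. Modes and Transition Gains

The modes are the vertices of a wrapped butterfly graph $\mathcal G$. A vertex is a pair $(j,z)$, where $j\in\mathbb Z_{N+1}$ and $z\in\{1,\dots,1/h\}^{\mathbb Z_{N+1}}$. There is an edge from $(j,z)$ to $(j+1,z')$ when $z$ and $z'$ agree outside coordinate $j$. This edge is *short* if $z_j=1$, and *long* otherwise. The graph only serves to define the matrices; every switch remains allowed.

Each vertex has $1/h$ incoming edges, exactly one of which is short. A path in $\mathcal G$ with at most $N$ edges is determined by its endpoints, because the first coordinate determines its length and each entry of $z$ is rewritten at most once.

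For an edge from $q$ to $p$, put
$$(T_{p|q},\gamma_{p|q})=\begin{cases}(h,\ e^{h})&\text{if it is short},\\ (2-h,\ e^{-h^2})&\text{if it is long},\end{cases}$$
and
$$\varphi_{p|q}(t)=\gamma_{p|q}\min\{1,(T_{p|q}+h-t)_+/h\}.$$
This will approximate the gain of an activation of length $t$ entered through that edge. A short edge gives a small gain briefly, and a long edge lets time pass at almost no loss.

A mode can in effect be skipped by giving it a very small duration, so the immediate predecessor need not reveal which edge is in use. We predict the edge by a majority vote, as in the halving algorithm [16].

Let $u=(u_1,\dots,u_N)$ be any word of modes. Let $\nu_k(v)$ count the paths $v_0,\dots,v_j=v$ in $\mathcal G$, with $j\ge0$, for which $(v_1,\dots,v_j)$ is a subsequence of $(u_1,\dots,u_k)$. This count is nondecreasing in $k$. Each such path is determined by $v_0$, which is either $v$ or an in-neighbor of some $u_i$. Hence $1\le\nu_k(v)\le1+N/h$. Also,
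$$\nu_k(u_k)=1+\sum_{q\text{ in-neighbor of }u_k}\nu_{k-1}(q).$$

*Mark* position $k$ if the short edge into $u_k$ comes from a vertex $q$ with $\nu_{k-1}(q)>\nu_k(u_k)/2$. Put $\beta_k=1$ at marked positions and $\beta_k=h^2/2$ elsewhere. Then $\beta_k$ depends only on $u_1,\dots,u_k$. Write $\Theta=\exp(4h\sum_{k=1}^N\beta_k)$.

**Lemma 6.** Let $I_1,\dots,I_j$ be nonempty sets of positions, each lying entirely before the next. Suppose that $u_k=v_i$ on $I_i$, and that $v_1,\dots,v_j$ is a path in $\mathcal G$. Then, for all $t_k\ge0$,
$$\prod_{i=2}^j\Big[e^{\sum_{k\in I_i}\beta_kt_k}\,\varphi_{v_i|v_{i-1}}\Big(\sum_{k\in I_i}t_k\Big)\Big]\le(1+N/h)^3e^{-2h^3N}\Theta. \tag{13}$$

*Proof.* Call $i\ge2$ a *mistake* if its entering edge is long and $I_i$ contains a mark, or if that edge is short and $I_i$ contains no mark.

The numbers $n_i=\nu_{\max I_i}(v_i)$ are nondecreasing in $i$. At a mistake, the marking rule gives $\nu_k(v_i)\ge2\nu_{k-1}(v_{i-1})$ for some $k\in I_i$, so $n_i\ge2n_{i-1}$. There are therefore at most $\log_2(1+N/h)$ mistakes. Every factor in (13) is at most $e^2$, so the mistakes contribute at most $(1+N/h)^3$.

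Every other long edge contributes at most $e^{h^2}e^{-h^2}=1$. Every other short edge contributes at most $e^{3h}$, and its set $I_i$ contains a mark. If $M$ is the number of marks, the product is thus at most $(1+N/h)^3e^{3hM}$. Finally,
$$\ln\Theta=2h^3N+4h(1-h^2/2)M\ge2h^3N+3hM,$$
which gives (13). ∎

### B. Realization by Hurwitz Matrices

To reach the coefficient $2$, all modes must share one Jordan block that occupies almost the whole state space. In $L^2(0,\infty)$, put
$$c^0(t)=h^{-1}e^{-2t}\mathbf 1_{[0,h]}(t),\qquad f^0_{p|q}(t)=\gamma_{p|q}e^{2t}\mathbf 1_{[0,T_{p|q}+h]}(t).$$
Then $e^{-2t}\langle c^0,S_tf^0_{p|q}\rangle=\varphi_{p|q}(t)$. The number $F=\max|f^0_{p|q}|$ depends only on $h$.

Let $E$ and $D$ be as in Section II for $\chi(z)=(z+d)^d$. Put $Z=D-2I$, so that $\|e^{tZ}\|\le e^{-2t}$. Let $c$ and $f_{p|q}$ be the orthogonal projections of $c^0$ and $f^0_{p|q}$ onto $E$. Put $f_{p|q}=0$ when there is no edge from $q$ to $p$.

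As $d\to\infty$, the distance from $E$ to any fixed $f$ supported in $[0,2]$ tends to zero. This is the familiar Laguerre approximation of a delay. Indeed, $E^\perp$ is the image of $L^2(0,\infty)$ under the causal all-pass filter $U_d$ with transfer function $((d-z)/(d+z))^d$. The distance therefore equals the norm of $U_d^*f$ on $(0,\infty)$. The transfer function tends to $e^{-2z}$, so dominated convergence gives $U_d^*f\to f(\cdot+2)$ in $L^2(\mathbb R)$. This limit vanishes on $(0,\infty)$.

The set $\{e^{-t}S_t^*c^0:t\ge0\}$ is relatively compact. Choose a finite $\eta$-net for it that contains $c^0$. Its size $r$ is independent of $d$. Let $Y\subset E$ be an $r$-dimensional subspace containing the projections of the net, so that $c\in Y$. Let $R$ be the orthogonal projection of $E$ onto $E\ominus Y$.

Vectors in $E\ominus Y$ are orthogonal to the net. Hence, for all large $d$, all $t\ge0$ and all edges,
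$$\|c^Te^{tZ}R\|\le\eta e^{-t},\qquad |c^Te^{tZ}f_{p|q}-\varphi_{p|q}(t)|\le\eta e^{-t}, \tag{14}$$
where $c^T=\langle c,\cdot\rangle$.

The state space is the orthogonal sum $X=(E\ominus Y)\oplus Y^{\mathcal S}$, of dimension $n=d+(s-1)r$. Write its elements as $x=(x_*,(x_q)_{q\in\mathcal S})$. Let $J_p:E\to X$ place $Rf$ in the component $x_*$, place $(I-R)f$ in the component $x_p$, and place zero elsewhere. Define
$$K_px=x_*+x_p+\sum_qf_{p|q}\,c^Tx_q.$$
Then $J_p$ is an isometry, $\|K_p\|\le2+F|c^0|/h$, and
$$K_pJ_p=I,\qquad K_pJ_q=R+f_{p|q}c^T\quad(p\ne q). \tag{15}$$

For $\xi\ge d+2$, set $B_p=J_pZK_p-\xi(I-J_pK_p)$. Its eigenvalues are $-(d+2)$ and $-\xi$, and
$$e^{tB_p}=J_pe^{tZ}K_p+e^{-\xi t}(I-J_pK_p). \tag{16}$$

### C. Proof of Theorem 2

*Step 1: a bound on $N$ activations.* We claim that the parameters can be chosen so that, for all words $u$ of length $N$ and all $t_k\ge0$,
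$$\big\|e^{t_NB_{u_N}}\cdots e^{t_1B_{u_1}}\big\|\,e^{\sum_k\beta_kt_k}\le\Theta. \tag{17}$$

With $\vartheta=e^{-\xi t}$ and $\beta\in\{h^2/2,1\}$, formula (16) gives
$$e^{\beta t}e^{tB_p}=(1-\vartheta)e^{\beta t}J_pe^{tZ}K_p+\vartheta I+\vartheta\Delta(t),$$
where $\Delta(t)=e^{\beta t}(J_pe^{tZ}K_p+I-J_pK_p)-I$. The function $\Delta$ is continuous, independent of $\xi$, zero at $t=0$ and $O(e^t)$. Thus $\vartheta\Delta(t)\to0$ uniformly in $t\ge0$ as $\xi\to\infty$.

Up to a uniformly small error, the weighted product in (17) is therefore a convex combination of products whose factors are either $I$ or $e^{\beta_kt_k}J_{u_k}e^{t_kZ}K_{u_k}$.

In such a product, delete the identity factors. Group the remaining positions into maximal runs $I_1,\dots,I_m$ with constant modes $v_1,\dots,v_m$. If $m=0$, the product is $I$. Otherwise, by (15), it equals
$$J_{v_m}G_m(R+f_mc^T)G_{m-1}\cdots(R+f_2c^T)G_1K_{v_1},$$
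where $f_i=f_{v_i|v_{i-1}}$ and $G_i=\prod_{k\in I_i}e^{\beta_kt_k}e^{t_kZ}$. Note that $\|G_i\|\le1$.

Expand the parentheses. A term that chooses $R$ at transition $i$ and $f_{i+1}c^T$ at transition $i+1$ contains $c^TG_iR$. This factor has norm at most $\eta$ by (14), so all such terms together are $O(\eta)$.

At most $N$ terms remain. Each chooses $f_ic^T$ for $2\le i\le j$ and $R$ afterwards, for some $j\ge1$. It vanishes unless $v_1,\dots,v_j$ is a path in $\mathcal G$. In that case its norm is at most
$$C_h\prod_{i=2}^{j-1}|c^TG_if_i|,$$
where $C_h\ge1$ depends only on $h$.

By (14) and Lemma 6, which also covers empty products, the left side of (17) is at most
$$C_hN(1+N/h)^3e^{-2h^3N}\,\Theta+O(\eta)+o(1)\qquad(\xi\to\infty).$$
Choose $N$ so that the coefficient of $\Theta$ is at most $1/2$. Since $\Theta\ge1$, inequality (17) follows for small $\eta$ and large $\xi$.

*Step 2: stability with $N-1$ predecessors.* Take a path $u$ of depth $(N-1,0)$ and extend it in both directions with zero durations. There are $N$ ways to cut the indices into consecutive blocks of length $N$. For each of them, apply (17) to the blocks meeting the path, and then average the logarithms of the resulting bounds. For the matrices $B_p$ this gives
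$$\ln\|\Phi(u,\mathbf t)\|\le8hN+\sum_k\bar\beta_k(4h-t_k).$$
Here $\bar\beta_k\in[h^2/2,1]$ is the mean of the $N$ weights assigned to position $k$. It is a function of $p_{k-N+1},\dots,p_k$ alone.

By Lemma 1, the constant table $5h$ is stabilizing at depth $(N-1,0)$ for $\{B_p\}$. By time reversal, it is stabilizing at depth $(0,N-1)$ for $\{B_p^T\}$.

*Step 3: growth along paths of $\mathcal G$.* Both edge types satisfy $e^{-2T}<\gamma$. Choose $H$, depending only on $h$, so that $e^{-2T}H+F<\gamma H$ for both types. Put $y_q(x)=c^Tx_q$ and
$$\Gamma_q=\{x:\ y_q(x)>0,\ \ |x|\le Hy_q(x),\ \ |x_{q'}|\le\eta y_q(x)\text{ for all modes }q'\ne q\}.$$
For small $\eta$ this cone is nonempty, since by (14) it contains $J_qf$ for the vector $f$ of any edge.

Consider an edge from $q$ to $p$ with data $(T,\gamma)$, and take $x\in\Gamma_q$ with $y_q(x)=1$. Then $K_px=x_*+f_{p|q}+O(\eta)$. By (14), the vector $x'=J_pe^{TZ}K_px$ satisfies
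$$y_p(x')=\gamma+O(\eta),\qquad |x'|\le e^{-2T}H+F+O(\eta),\qquad x'_{q'}=0\quad(q'\ne p).$$
The last term of (16) tends to zero as $\xi\to\infty$. Thus, for small $\eta$ and large $\xi$,
$$e^{TB_p}\Gamma_q\subset\Gamma_p,\qquad y_p(e^{TB_p}x)\ge\gamma e^{-h^3/2}y_q(x)\quad(x\in\Gamma_q). \tag{18}$$

*Step 4: failure of every causal rule.* Consider $\{B_p^T\}$ and any causal sorting rule. Fix $p_k$ for $k\le1$, and put $x(0)=J_{p_1}c$. Then $\langle x(0),\cdot\rangle=y_{p_1}$.

When the $k$th activation begins, its label is determined. Choose an edge of $\mathcal G$ entering $p_k$ as follows. Take the short edge at every $(1/h)$th occurrence of this label, and a long edge otherwise. Let $p_{k+1}$ be the initial vertex of the chosen edge, and put $t_k=T_{p_k|p_{k+1}}$.

Any $1/h$ successive occurrences of a label have mean duration $h^2+(1-h)(2-h)\ge2-3h$. So the solution obeys the constant table $2-3h$.

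Among the first $m$ edges, $hm+O(1)$ are short. The product of their gains is therefore $\exp(h^3m+O(1))$. Choose $z\in\Gamma_{p_{m+1}}$ with $y_{p_{m+1}}(z)=1$, so that $|z|\le H$. By (18),
$$H\,|x(t_1+\dots+t_m)|\ge y_{p_1}\big(e^{t_1B_{p_1}}\cdots e^{t_mB_{p_m}}z\big)\ge\exp\big(h^3m/2-O(1)\big).$$
Hence the solution is unbounded.

*Step 5: scaling.* Put $A_p=B_p^T/(d+2)$. All margins equal $1$, and the two tables become $5h(d+2)$ and $(2-3h)(d+2)$. The numbers $s$, $r$ and $b=N-1$ depend only on $\varepsilon$. Every large $n$ has the form $d+(s-1)r$, and $(d+2)/n\to1$. Since $h\le\varepsilon/6$, both assertions follow. ∎

### D. The Maximal Gain

Let $\tau^*_{a,b}$ be the infimum of the constants that are stabilizing at depth $(a,b)$. It is nonincreasing in $a$ and $b$, and a subscript $\infty$ denotes the limit. Put $\alpha=\min_p\alpha_p$.

**Corollary 3.** Taken over all finite families of $n\times n$ Hurwitz matrices, each of
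$$\sup\alpha(\tau^*_{0,0}-\tau^*_{\infty,\infty}),\qquad \sup\alpha(\tau^*_{\infty,0}-\tau^*_{0,\infty}),\qquad \sup\alpha(\tau^*_{0,\infty}-\tau^*_{\infty,0})$$
is at most $\kappa_n$ and equals $(2+o(1))n$ as $n\to\infty$.

*Proof.* By Corollary 1, every $\tau^*_{a,b}$ lies in $[\tau^*_{0,0}-\kappa_n/\alpha,\ \tau^*_{0,0}]$. Theorem 2 bounds the first two suprema below by $(2-2\varepsilon)n$ for large $n$. Time reversal gives the third. ∎

## V. CONCLUSION

For continuous-time switched linear systems with Hurwitz subsystems, averaging separately over finer classes of activations saves at most $(2+o(1))n$ time constants on given thresholds, and the coefficient $2$ is optimal. For irreducible systems, quadratic Lyapunov functions already come within this amount of every such refinement. Predecessors and successors have the same maximal value over all systems, but on a given system almost all of it may be available from one direction only.

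The sharpness result is asymptotic. Its example uses many modes, although their number is independent of $n$, and we do not claim that $\kappa_n$ is optimal in small dimensions. Discrete-time systems, state resets and nonlinear subsystems are not covered.
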